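\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\theenumi}{(\alph{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ic}{\mathcal{I}_C}
\newcommand{\Span}{\operatorname{span}}
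\newcommand{\sym}{\operatorname{sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}

\title{\Large \bf Semidefinite Programs Determine the Least Consistency Index of State-Inclusive Koopman Dictionaries for Non-Invertible Measure-Preserving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency index of Haseli and Cort\'es is the squared worst-case relative one-step error of Extended Dynamic Mode Decomposition on the span of a dictionary. We determine how small it can be made. We consider non-invertible maps preserving a nonatomic probability measure, work in the infinite-data limit, and allow every square-integrable dictionary whose span contains $n$ prescribed observables. When these include the state, the infimum of the index over dictionaries of all sizes is positive. We show that this infimum is the limit of a sequence of semidefinite programs built from the transfer operator. With the index expressed as an angle, the $k$th program is a lower bound for every dictionary and lies within $3\pi/k$ of the infimum over dictionaries with at most $nk$ functions. If the observables generate an $m$-dimensional invariant subspace of the transfer operator, one program is exact, and allowing more than $m$ functions does not lower the infimum. Neither the order $1/k$ nor the size $m$ can be improved for general prescribed observables. For $x^+=2x+\frac12 \bmod 1$ with Lebesgue measure, the least index of a dictionary whose span contains the affine functions is exactly $6/7$.
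\end{abstract}

\section{Introduction}

Koopman-based modeling replaces a nonlinear system by a linear model for a dictionary of observables. The dictionary usually contains the state, and further functions are added in the hope of making its span nearly invariant. Haseli and Cort\'es~\cite{HC} introduced the consistency index to judge the outcome. They proved that its square root is the largest relative error of Extended Dynamic Mode Decomposition (EDMD)~\cite{WKR} on the span, and they proposed minimizing it over dictionaries that contain the state. When such a minimization stalls, one would like to know whether a larger dictionary or a better optimizer could help. This requires the optimal value of a nonconvex problem over function spaces of unbounded dimension. We compute that value for non-invertible measure-preserving systems.

\textit{Literature Review:} The index has been extended to general inner products~\cite{HC-prox} and to control systems~\cite{HCB}, and principal angles have become a tool for validating Koopman models~\cite{CBLBC}. These works evaluate a given dictionary. The algorithms in~\cite{HC-tssd,SC} lower the index by pruning a given span, and may discard the state in doing so. Known limitations include obstructions to exact continuous linear embeddings~\cite{LOS}, lower bounds on the dimension needed to predict over a given horizon~\cite{HH}, and error floors for a prescribed representation or dictionary size~\cite{KK,KD}. The closest precedent for a bound valid at every size is Halmos's proof that the unilateral shift is not quasitriangular~\cite{Halmos}. In our language, his argument shows that the index equals one if the span meets the kernel of the transfer operator nontrivially. We know of no earlier determination of the optimal index when general observables are prescribed.

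Our proofs borrow several ideas from operator theory. The matrix inequalities below express the Bures distance between two-outcome measurements, cf.~\cite{KSW}, and we analyze them with Alberti's variational formula~\cite{Alberti}. Dilations are derived from scalar inequalities in the work of Ando~\cite{Ando} and of Choi and Li~\cite{ChoiLi}. We also use isometric dilations~\cite{NF}, an elementary instance of Voiculescu's absorption principle~\cite{Voiculescu}, and a gradual exchange in the manner of Berg~\cite{Berg}.

\textit{Statement of Contributions:} We study\footnote{Hilbert spaces are real and separable. We write $P_{\Sc}$ for the orthogonal projection onto $\Sc$, $\smin$ for the smallest singular value, $\|\cdot\|_1$ for the trace norm, and $\sym M=(M+M^T)/2$. The symbol $\preceq$ is the semidefinite order, and $\|g\|_A=\langle Ag,g\rangle^{1/2}$ for $A\succeq0$. A contraction is an operator of norm at most one. For a unit vector $g$, we set $\angle(g,\Sc)=\arccos\|P_{\Sc}g\|$. The shift $Z$ acts on the standard basis $e_1,e_2,\dots$ of $\ell^2$ by $Ze_j=e_{j+1}$.} non-invertible maps that preserve a nonatomic probability measure, in the limit of infinitely many samples from that measure. We replace the projection onto the unknown span by a positive semidefinite matrix on a Krylov space of the transfer operator. This gives semidefinite programs that bound the index of all dictionaries at once. Our main result is the converse: every solution of the $k$th program can be turned into a dictionary with at most $nk$ functions, where $n$ is the number of prescribed observables, at a loss of order $1/k$ in angle. If the Krylov spaces stabilize at dimension $m$, then $m$ functions suffice and the loss can be made arbitrarily small. We show that both statements are tight for general prescribed observables, obtain closed forms for several chaotic maps, and apply the results to delay dictionaries of noisy stationary outputs.

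\section{Preliminaries}

\subsubsection*{Koopman and Transfer Operators}
Let $x^+=T(x)$ preserve the measure of a standard probability space $(\Mc,\mu)$. The Koopman operator $\Kc g=g\circ T$ is then an isometry of $L_2(\mu)$. Its adjoint $\Lc=\Kc^*$ is the transfer operator, and $\Lc g(y)$ is the conditional expectation of $g(x)$ given $T(x)=y$. The following assumption holds throughout.

\begin{assumption}\longthmtitle{Non-Invertibility}\label{a:main}
The measure $\mu$ has no atoms and $\Kc$ is not surjective.
\end{assumption}

It follows that $\ker\Lc$ is infinite dimensional. Indeed, take $0\ne u\in\ker\Lc$. The measure $E\mapsto\int_{T^{-1}E}u^2d\mu$ is nonzero and absolutely continuous with respect to $\mu$, so it charges infinitely many disjoint sets $E_j$. The functions $u\,1_{T^{-1}E_j}$ are nonzero, orthogonal, and in $\ker\Lc$.

\subsubsection*{Consistency Index}
For a dictionary $D$ and snapshot matrices $X,Y$, let $K_F=D(X)^\dagger D(Y)$ and $K_B=D(Y)^\dagger D(X)$. The consistency index is the spectral radius of $I-K_FK_B$, and it depends on $D$ only through $\Sc=\Span(D)$~\cite{HC}. Take $D$ orthonormal in $L_2(\mu)$, and sample independently from $\mu$ or along an ergodic trajectory. Then $K_F$ and $K_B$ converge almost surely to the matrix of $P_{\Sc}\Kc|_{\Sc}$ and its transpose. The index therefore converges to $\ic(\Sc)=\sin^2\alpha(\Sc)$, where $\alpha(\Sc)\in[0,\pi/2]$ is given by
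\begin{align}\label{eq:angle}
\cos\alpha(\Sc)=\smin(P_{\Sc}\Kc|_{\Sc})=\smin(P_{\Sc}\Lc|_{\Sc}).
\end{align}
We work with this limit. For any other isometry $K$, we define $\alpha_K(\Sc)$ by the same formula.

By~\eqref{eq:angle}, every unit vector in one of the spaces $\Sc$, $\Kc\Sc$ is within angle $\alpha(\Sc)$ of the other. The triangle inequality on the sphere gives $|\angle(g,\Sc)-\angle(g,\Kc\Sc)|\le\alpha(\Sc)$ for every unit $g\in L_2(\mu)$. Since $P_{\Kc\Sc}=\Kc P_{\Sc}\Lc$, this reads
\begin{align}\label{eq:triangle}
\big|\arccos\|P_{\Sc}g\|-\arccos\|P_{\Sc}\Lc g\|\big|\le\alpha(\Sc).
\end{align}

\section{Motivation and Problem Statement}

Fix a space $\Fc\subset L_2(\mu)$ of prescribed observables, of dimension $n\ge1$. For $d\ge n$, define
\begin{align*}
\alpha_d&=\inf\{\alpha(\Sc) \mid \Fc\subseteq\Sc\subset L_2(\mu),\ \dim\Sc\le d\},
\\
\alpha_\infty&=\inf_d\alpha_d,\qquad \ic^\star=\sin^2\alpha_\infty .
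\end{align*}
We call $\ic^\star$ the \emph{consistency floor}. For invertible maps it is zero, as one sees by splitting the functions in $\Fc$ along short arcs of the spectrum of $\Kc$. A quantitative form of Halmos's argument shows that our setting is different.

\begin{lemma}\longthmtitle{Loss of Information Bounds the Floor}\label{l:elementary}
For all $j\ge1$ and all unit $f\in\Fc$,
\begin{align}\label{eq:elementary}
\alpha_\infty\ge\tfrac1j\arccos\|\Lc^jf\|.
\end{align}
If $\Mc$ lies in a Euclidean space and $\Fc$ contains the state coordinates, then $\ic^\star>0$.
\end{lemma}
\begin{proof}
Let $\Sc\supseteq\Fc$. Since $\Kc$ is an isometry, $\alpha(\Kc^i\Sc)=\alpha(\Sc)$ for all $i$, and hence $\angle(f,\Kc^j\Sc)\le j\alpha(\Sc)$. Also $\|P_{\Kc^j\Sc}f\|\le\|\Lc^jf\|$, which proves~\eqref{eq:elementary}. If $\alpha_\infty=0$, then $\|\Lc f\|=\|f\|$, and so $f=\Kc\Lc f$, for every coordinate $f$. Thus $x=G(T(x))$ almost everywhere for some measurable $G$. Every $g\in L_2(\mu)$ then equals $\Kc(g\circ G)$, contradicting Assumption~\ref{a:main}.
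\end{proof}

The next example shows the gap that this bound leaves.

\begin{example}\longthmtitle{A Shifted Doubling Map}\label{ex:doubling}
Let $T(x)=2x+\frac12\bmod1$ on $[0,1)$ with Lebesgue measure, and let $\Fc=\Span\{1,x\}$. Put $f(x)=\sqrt{12}(x-\frac12)$ and $f_1(x)=f(x+\frac12\bmod 1)$. These are unit vectors of mean zero, and averaging over the two preimages of a point gives
\begin{align*}
\Lc f=\Lc f_1=\tfrac12f_1,\qquad\text{while}\quad \langle f,f_1\rangle=-\tfrac12 .
\end{align*}
Hence $\ic(\Fc)=15/16$. The best case of~\eqref{eq:elementary} is $j=1$, which gives $\ic^\star\ge3/4$.

One more function narrows the gap. The function $v=2f+f_1$ has squared norm $3$ and is orthogonal to $f_1$. Therefore the functions $\Kc^jv$, $j\ge1$, are orthogonal to $f$, to $f_1$, and to each other. Set
\begin{align*}
r=-\sum_{j\ge1}(-\tfrac12)^j\Kc^jv,\qquad h=\frac{f+2f_1+2r}{\sqrt7}.
\end{align*}
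Then $\|r\|=1$, $\Lc r=(v-r)/2$, and $1,f,h$ are orthonormal. The compression of $\Lc$ to $\Span\{f,h\}$ has matrix
\begin{align*}
\frac14\begin{bmatrix}-1&3/\sqrt7\\3/\sqrt7&1\end{bmatrix},
\end{align*}
whose square is $I/7$. So the dictionary $[1,f,h]$ has index $6/7$. Section~\ref{sec:closed} shows that no dictionary of any size does better.
\end{example}

\begin{problem}\longthmtitle{Optimal Value of Dictionary Learning}\label{prob}
Given $T$, $\mu$, and $\Fc$, we seek to
\begin{enumerate}
\item compute $\ic^\star$ by finite-dimensional convex optimization, exactly or with a guaranteed error;
\item find how many functions are needed to approach it.
\end{enumerate}
\end{problem}

\section{A Semidefinite Relaxation}

Inequality~\eqref{eq:triangle} involves $\Sc$ only through the quadratic form $\|P_{\Sc}g\|^2$. We relax the problem by dropping the requirement that this form come from a projection.

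\begin{definition}\longthmtitle{Close Pairs}
Let $0\preceq A,B\preceq I$ act on a Euclidean space and let $\theta\in[0,\pi/2]$. The pair $(A,B)$ is \emph{$\theta$-close} if $|\arccos\|g\|_A-\arccos\|g\|_B|\le\theta$ for all unit $g$. Equivalently, for all $g$,
\begin{align}\label{eq:close}
\|g\|_A\|g\|_B+\|g\|_{I-A}\|g\|_{I-B}\ge\|g\|^2\cos\theta .
\end{align}
\end{definition}

Closeness is preserved when both quadratic forms are restricted to a subspace. By the Cauchy--Schwarz inequality, it is also preserved under orthogonal direct sums and convex combinations of pairs.

\begin{definition}\longthmtitle{Relaxed Angles}\label{def:relax}
Let $\Nc_k=\Fc+\Lc\Fc+\dots+\Lc^k\Fc$. For $k\ge1$, let $J,L:\Nc_{k-1}\to\Nc_k$ be the inclusion and the restriction of $\Lc$. The \emph{$k$th relaxed angle} $\theta_k$ is the least $\theta$ for which $(J^TAJ,L^TAL)$ is $\theta$-close for some $A$ on $\Nc_k$ with $P_{\Fc}\preceq A\preceq I$.
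\end{definition}

The least value exists by compactness. The constraint on $A$ is equivalent to $0\preceq A\preceq I$ together with $\|f\|_A=\|f\|$ on $\Fc$. For any $\Sc\supseteq\Fc$, the form $\|g\|_A=\|P_{\Sc}g\|$ is thus admissible, and~\eqref{eq:triangle} yields
\begin{align}\label{eq:lower}
\theta_k\le\alpha_\infty\qquad\text{for all }k\ge1.
\end{align}

Condition~\eqref{eq:close} treats each vector separately. To build a dictionary, we need one linear construction that serves all vectors. The next result provides it.

\begin{theorem}\longthmtitle{Close Pairs Have Close Square Factors}\label{t:factor}
Let $(A,B)$ be $\theta$-close on $\real^m$. Put $A_1=A$, $A_2=I-A$, $B_1=B$, and $B_2=I-B$. Then there are $V_i,W_i\in\real^{m\times m}$ with $V_i^TV_i=A_i$ and $W_i^TW_i=B_i$ for $i=1,2$, such that
\begin{align*}
\sym(V_1^TW_1+V_2^TW_2)\succeq(\cos\theta)I .
\end{align*}
\end{theorem}
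\begin{proof}
We may assume that all $A_i,B_i$ are positive definite. The general case follows by taking convex combinations of $(A,B)$ with $(I/2,I/2)$ and passing to a convergent subsequence of the factors.

\textbf{Step 1: Duality.} Let $c$ be the maximum, over contractions $\Gamma_1,\Gamma_2\in\real^{m\times m}$, of the smallest eigenvalue of $\sym\sum_iA_i^{1/2}\Gamma_iB_i^{1/2}$. By the minimax theorem for bilinear functions on compact convex sets,
\begin{align}\label{eq:dual}
c=\min_{\rho\succeq0,\ \tr\rho=1}\ \sum_i\|B_i^{1/2}\rho A_i^{1/2}\|_1 .
\end{align}
We claim that $c\ge\cos\theta$. To prove this, we may assume $0\le c<1$.

Write a minimizer as $\rho=\Phi\Phi^T$, with $\Phi\in\real^{m\times r}$ of full column rank. The matrices $\tilde A_i=\Phi^TA_i\Phi$ and $\tilde B_i=\Phi^TB_i\Phi$ are positive definite. So is
\begin{align*}
G_i=\tilde A_i^{-1/2}\big(\tilde A_i^{1/2}\tilde B_i\tilde A_i^{1/2}\big)^{1/2}\tilde A_i^{-1/2},
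\end{align*}
which satisfies $G_i\tilde A_iG_i=\tilde B_i$. For $\Psi\in\real^{m\times r}$, put $Q_i=B_i^{1/2}\Psi G_i^{-1/2}$ and $R_i=A_i^{1/2}\Psi G_i^{1/2}$. Then
\begin{align*}
2\|B_i^{1/2}\Psi\Psi^TA_i^{1/2}\|_1=2\|Q_iR_i^T\|_1\le\|Q_i\|_F^2+\|R_i\|_F^2 .
\end{align*}
Equality holds at $\Psi=\Phi$, because there $Q_i^TQ_i=R_i^TR_i$. By~\eqref{eq:dual}, the quadratic function
\begin{align*}
\sum_i\tr\big(\Psi^TA_i\Psi G_i+\Psi^TB_i\Psi G_i^{-1}\big)-2c\tr(\Psi^T\Psi)
\end{align*}
is therefore nonnegative and vanishes at $\Phi$. Its gradient is zero there, so $\sum_i(A_i\Phi G_i+B_i\Phi G_i^{-1})=2c\Phi$. Left multiplication by $\Phi^T$ gives
\begin{align}\label{eq:stationary}
\sum_i(\tilde A_iG_i+G_i\tilde A_i)=2c\,\Phi^T\Phi .
\end{align}

\textbf{Step 2: $G_1$ and $G_2$ commute.} Let $\zeta\in\mathbb{C}$ be a root of $\zeta^2-2c\zeta+1$. It is not real, since $0\le c<1$. Using $\sum_i\tilde A_i=\sum_i\tilde B_i=\Phi^T\Phi$ and~\eqref{eq:stationary}, we obtain
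\begin{align}\label{eq:cancel}
\sum_i(G_i-\zeta I)\tilde A_i(G_i-\zeta I)=0 .
\end{align}
The matrix $G_i-\zeta I$ is normal and invertible. Write it as $U_iN_i=N_iU_i$, with $U_i$ unitary and $N_i$ positive definite. The $i$th term of~\eqref{eq:cancel} equals
\begin{align*}
U_i^2\,\big(U_i^*N_i\tilde A_iN_iU_i\big),
\end{align*}
which is a unitary matrix times a positive definite one. Uniqueness of the polar decomposition forces $U_1^2=-U_2^2$. Now $U_i^2=(G_i-\zeta I)(G_i-\bar\zeta I)^{-1}$, and $t\mapsto(t-\zeta)/(t-\bar\zeta)$ is injective on $\real$. So $G_i$ is a function of $U_i^2$, and $G_1$ commutes with $G_2$.

Take a common real eigenvector $y$, with $G_iy=\gamma_iy$, and put $g=\Phi y\ne0$. Then $\|g\|_{B_i}=\gamma_i\|g\|_{A_i}$. Evaluating the quadratic forms in~\eqref{eq:stationary} at $y$ gives
\begin{align*}
\sum_i\|g\|_{A_i}\|g\|_{B_i}=c\|g\|^2 .
\end{align*}
Comparison with~\eqref{eq:close} proves the claim.

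\textbf{Step 3: Square factors.} Take optimal $\Gamma_i$ and put $M_i=A_i^{1/2}\Gamma_iB_i^{1/2}$. Then $\Delta_i=B_i-M_i^TA_i^{-1}M_i\succeq0$. Lemma~\ref{l:riccati}, applied to $(-A_i^{-1}M_i,A_i^{-1/2},\Delta_i)$, provides $E_i\succeq0$ with
\begin{align*}
(M_i+E_i)^TA_i^{-1}(M_i+E_i)=B_i .
\end{align*}
Set $V_i=A_i^{1/2}$ and $W_i=A_i^{-1/2}(M_i+E_i)$. These have the required Gram matrices, and $\sym\sum_iV_i^TW_i\succeq\sym\sum_iM_i\succeq cI$.
\end{proof}

\begin{corollary}\longthmtitle{Semidefinite Form}\label{c:sdp}
The number $\cos\theta_k$ is the maximum of $c$ over all $(c,A,M_1,M_2)$ such that
\begin{gather*}
P_{\Fc}\preceq A\preceq I,\qquad \sym(M_1+M_2)\succeq cI,
\\
\begin{bmatrix}J^TAJ&M_1\\M_1^T&L^TAL\end{bmatrix}\succeq0,
\\
\begin{bmatrix}I-J^TAJ&M_2\\M_2^T&I-L^TAL\end{bmatrix}\succeq0 .
\end{gather*}
\end{corollary}
\begin{proof}
Theorem~\ref{t:factor} gives a feasible point with $c=\cos\theta_k$ and $M_i=V_i^TW_i$. Conversely, at any feasible point the two block inequalities bound $g^TM_1g$ and $g^TM_2g$ by the two terms on the left of~\eqref{eq:close}, for the pair $(J^TAJ,L^TAL)$. Hence $c\le\cos\theta_k$.
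\end{proof}

The matrices in this program have order at most $2nk$. Its data are determined by the inner products of the functions $\Lc^jf$, with $0\le j\le k$ and $f$ in a basis of $\Fc$.

\section{The Relaxation Determines the Consistency Floor}

Together with Corollary~\ref{c:sdp}, the following theorem answers Problem~\ref{prob}.

\begin{theorem}\longthmtitle{Value of the Floor and Size of Near-Optimal Dictionaries}\label{t:main}
Let $T$ preserve $\mu$ and satisfy Assumption~\ref{a:main}, and let $\Fc\subset L_2(\mu)$ have dimension $n\ge1$.
\begin{enumerate}
\item For every $k\ge1$,
\begin{align*}
\theta_k\le\alpha_\infty\le\alpha_{nk}\le\theta_k+\frac{3\pi}{k}.
\end{align*}
In particular, $\ic^\star=\lim_{k\to\infty}\sin^2\theta_k$.
\item If $\Nc_k=\Nc_{k-1}$ and this space has dimension $m$, then
\begin{align*}
\theta_k=\alpha_\infty=\alpha_m .
\end{align*}
\end{enumerate}
\end{theorem}
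\smallskip

\begin{remark}\longthmtitle{Consequences for Dictionary Learning}
The theorem requires no smoothness or mixing, and the constant in (a) is the same for all systems. The index is continuous under $L_2$ perturbations of a basis, so $\alpha_d$ is unchanged if the added functions must come from a dense class, such as a universal family of neural networks. Part (b) gives a size beyond which adding functions cannot lower the infimum. It resembles the fact that controllers of the plant's order suffice in $H_\infty$ synthesis~\cite{GA}.
\end{remark}

For the proof, we first design the dictionary for an artificial operator that extends $\Lc$, and then move it into $L_2(\mu)$. The next result justifies the move.

\begin{proposition}\longthmtitle{Extensions Offer No Advantage}\label{p:transfer}
Let $K$ be an isometry of a Hilbert space $\Hc$ with $\dim\ker K^*=\infty$. Let $\Nc\subseteq\Hc$ be a closed $K^*$-invariant subspace containing a finite-dimensional space $\Fc\ne\{0\}$. Let $C$ be a contraction on a Hilbert space $\Xc$, and let $V:\Nc\to\Xc$ be an isometry with $CV=VK^*|_{\Nc}$. Then, for every finite-dimensional $\tilde\Sc\supseteq V\Fc$ and $\eta\in(0,1)$, there is $\Sc\supseteq\Fc$ in $\Hc$ with $\dim\Sc=\dim\tilde\Sc$ and
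\begin{align*}
\cos\alpha_K(\Sc)\ge\smin(P_{\tilde\Sc}C|_{\tilde\Sc})-\eta .
\end{align*}
\end{proposition}
\begin{proof}
The map
\begin{align*}
\tilde K(x_0,x_1,\dots)=\big(C^*x_0,(I-CC^*)^{1/2}x_0,x_1,\dots\big)
\end{align*}
is an isometry of $\ell^2(\Xc)$, and $\tilde K^*(x,0,\dots)=(Cx,0,\dots)$. After enlarging $\Xc$, we may thus assume $C=\tilde K^*$.

Let $\Xc_0$ be the closed span of the vectors $\tilde K^jVg$, with $j\ge0$ and $g\in\Nc$. It is invariant under $\tilde K$ and $\tilde K^*$. Hence $\tilde K=K_0\oplus K_1$ on $\Xc_0\oplus\Xc_0^\perp$, with $K_0$ and $K_1$ isometries. For $j\ge i$,
\begin{align*}
\langle\tilde K^jVg,\tilde K^iVg'\rangle=\langle g,(K^*)^{j-i}g'\rangle=\langle K^jg,K^ig'\rangle .
\end{align*}
So $\tilde K^jVg\mapsto K^jg$ extends to an isometry $\Psi:\Xc_0\to\Hc$ with $K\Psi=\Psi K_0$ and $\Psi Vg=g$.

It remains to place $\Xc_0^\perp$. Let $b_1,b_2,\dots$ be an orthonormal basis of $\ker K^*$. The vectors $K^jb_i$ are orthonormal. Let $\Hc_p$ be the closed span of those with $j\ge0$ and $i\ge p$. Then $P_{\Hc_p}\to0$ strongly, and $K|_{\Hc_p}$ is a direct sum of infinitely many copies of $Z$. The powers of the adjoint of $K_1\otimes Z$ tend to zero strongly. By the Wold decomposition~\cite[Ch.~I]{NF}, $K_1\otimes Z$ is a direct sum of at most countably many copies of $Z$. Hence there is an isometry $J_p:\Xc_0^\perp\otimes\ell^2\to\Hc_p$ with $KJ_p=J_p(K_1\otimes Z)$.

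Choose a unit $w\in\ell^2$ with $\langle Zw,w\rangle=1-\eta/2$, for instance a geometric sequence. For $x=x_0+x_1\in\Xc_0\oplus\Xc_0^\perp$, put $\Psi_px=\Psi x_0+J_p(x_1\otimes w)$. Bounded sequences of vectors from $\Hc_p$ tend weakly to zero, so as $p\to\infty$,
\begin{align*}
\langle\Psi_px,\Psi_px'\rangle&\to\langle x,x'\rangle,
\\
\langle K\Psi_px,\Psi_px'\rangle&\to\big\langle\big(K_0\oplus(1-\tfrac\eta2)K_1\big)x,x'\big\rangle .
\end{align*}
The operator on the right is within $\eta/2$ of $\tilde K$ in norm. Applying these limits to a basis of $\tilde\Sc$ shows that $\Sc=\Psi_p\tilde\Sc$ has the required dimension and angle for large $p$. It contains $\Psi V\Fc=\Fc$.
\end{proof}

\begin{proposition}\longthmtitle{From a Relaxed Solution to a Dictionary}\label{p:realize}
Let $K$, $\Nc$, and $\Fc$ be as in Proposition~\ref{p:transfer}, with $\dim\Nc=m<\infty$, and put $L=K^*|_{\Nc}$. Suppose that $P_{\Fc}\preceq A\preceq I$ on $\Nc$ and that $(A,L^TAL)$ is $\theta$-close. Then, for every $\eta>0$, there is $\Sc\supseteq\Fc$ with $\dim\Sc=m$ and $\alpha_K(\Sc)\le\theta+\eta$.
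\end{proposition}
\begin{proof}
Identify $\Nc$ with $\real^m$ and apply Theorem~\ref{t:factor} with $B=L^TAL$. The matrices
\begin{align*}
V=\begin{bmatrix}V_1\\V_2\end{bmatrix},\qquad W=\begin{bmatrix}W_1\\W_2\end{bmatrix}
\end{align*}
are isometries into $\Xc=\real^m\oplus\real^m$, and $\sym(V^TW)\succeq(\cos\theta)I$. Lemma~\ref{l:rotation} gives an orthogonal $R$ with $RV=W$ and $\sym R\succeq(\cos\theta)I$.

The square matrices $W_1$ and $V_1L$ have the same Gram matrix, so $V_1L=\Xi_1W_1$ for an orthogonal $\Xi_1$. Since $L$ is a contraction,
\begin{align*}
(V_2L)^T(V_2L)=L^TL-B\preceq I-B=W_2^TW_2,
\end{align*}
so $V_2L=\Xi_2W_2$ for a contraction $\Xi_2$. Thus $C=(\Xi_1\oplus\Xi_2)R$ is a contraction with $CV=VL$.

Let $\tilde\Sc=\real^m\oplus\{0\}$. It contains $V\Fc$, because $\|V_2f\|=\|f\|_{I-A}=0$ on $\Fc$. The compression of $C$ to $\tilde\Sc$ is $\Xi_1R_{11}$, where $R_{11}$ is the upper left block of $R$. Since $\sym R_{11}\succeq(\cos\theta)I$, we have $\smin(\Xi_1R_{11})\ge\cos\theta$. Proposition~\ref{p:transfer} completes the proof.
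\end{proof}

\begin{proof}\longthmtitle{Theorem~\ref{t:main}}
We know that $\theta_k\le\alpha_\infty\le\alpha_d$ for all $k$ and $d$, by~\eqref{eq:lower}.

(b) The space $\Nc_k$ is $\Lc$-invariant and $J=I$. Proposition~\ref{p:realize} with $K=\Kc$ gives $\alpha_m\le\theta_k$.

(a) We may assume $\theta_k+3\pi/k<\pi/2$, since otherwise $\Sc=\Fc$ suffices. We tensor $\Kc$ with a shift to make the Krylov space finite dimensional, and then remove the shift. Let $A$ attain $\theta_k$ and set
\begin{align*}
p=\Big\lceil\frac k2\Big\rceil,\quad \phi_j=\frac{\pi}{2}\min\Big\{\frac jp,1\Big\},\quad \omega=\frac{\pi}{k-p+2}.
\end{align*}

\textbf{Step 1: A finite-dimensional relaxed solution.} The operator $\hat K=\Kc\otimes Z$ is an isometry of $L_2(\mu)\otimes\ell^2$ with $\dim\ker\hat K^*=\infty$. Its adjoint sends $g\otimes e_j$ to $\Lc g\otimes e_{j-1}$, where $e_0=0$. It therefore preserves $\bigoplus_{j=1}^k\Nc_{k-j}\otimes e_j$. For $\hat g=\sum_jg_j\otimes e_j$ in this space, define $\hat A$ by
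\begin{align*}
\|\hat g\|_{\hat A}^2=\sum_{j=1}^k\sin^2\phi_j\,\|g_j\|_A^2 .
\end{align*}
Since $\phi_0=0$, we have
\begin{align*}
\|\hat K^*\hat g\|_{\hat A}^2=\sum_{j=1}^k\sin^2\phi_{j-1}\,\|\Lc g_j\|_A^2 .
\end{align*}
For unit $g\in\Nc_{k-1}$, write $\|g\|_A=\sin\beta$ and $\|\Lc g\|_A=\sin\beta'$ with $\beta,\beta'\in[0,\pi/2]$. Then $|\beta-\beta'|\le\theta_k$. The function $\arcsin(\sin\phi\sin\beta)$ is $1$-Lipschitz in each variable on $[0,\pi/2]^2$. So the $j$th terms of the two sums form a $\hat\theta$-close pair, where $\hat\theta=\theta_k+\pi/(2p)$. The same then holds for their direct sums.

\textbf{Step 2: A dictionary for $\hat K$.} Let $w\in\ell^2$ be the unit vector with $w_j$ proportional to $\sin((j-p+1)\omega)$ for $p\le j\le k$, and $w_j=0$ otherwise. On its support, $w_{j-1}+w_{j+1}=2w_j\cos\omega$, so $\langle Zw,w\rangle=\cos\omega$. Also $\phi_j=\pi/2$ there, so $\|\cdot\|_{\hat A}$ equals the norm on $\hat\Fc=\Fc\otimes w$.

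Since $(\hat K^*)^k\hat\Fc=\{0\}$, the smallest $\hat K^*$-invariant space containing $\hat\Fc$ has dimension at most $nk$. Restrict the form $\hat A$ to that space and apply Proposition~\ref{p:realize}. For any $\eta>0$, we obtain $\hat\Sc\supseteq\hat\Fc$ with $\dim\hat\Sc\le nk$ and $\alpha_{\hat K}(\hat\Sc)\le\hat\theta+\eta$.

\textbf{Step 3: Removing the shift.} Let $O$ rotate the plane spanned by $Zw$ and $w$ through the angle $\omega$, so that $OZw=w$, and let it fix the orthogonal complement. The isometry $OZ$ fixes $w$, and hence so does its adjoint. The operator $I\otimes O$ turns every vector by at most $\omega$. Thus the isometry $K'=\Kc\otimes OZ=(I\otimes O)\hat K$ satisfies
\begin{align*}
\alpha_{K'}(\hat\Sc)\le\hat\theta+\omega+\eta .
\end{align*}
The isometry $Vg=g\otimes w$ satisfies $(K')^*V=V\Lc$ and $V\Fc\subseteq\hat\Sc$. Apply Proposition~\ref{p:transfer} with $K=\Kc$, $\Nc=L_2(\mu)$, and $C=(K')^*$, and let $\eta\to0$. This gives
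\begin{align*}
\alpha_{nk}\le\theta_k+\frac{\pi}{2p}+\omega\le\theta_k+\frac\pi k+\frac{2\pi}k,
\end{align*}
as claimed.
\end{proof}

For general $\Fc$, neither part of the theorem can be improved, apart from the constant in (a).

\begin{proposition}\longthmtitle{Tightness of the Rate and of the Size}\label{p:tight}
Let $T$ be any system as in Theorem~\ref{t:main}, and let $n\ge1$.
\begin{enumerate}
\item For every $k\ge1$, there is an $n$-dimensional $\Fc$ for which both $\alpha_\infty-\theta_k$ and $\alpha_{nk}-\alpha_\infty$ are at least $\pi/(4k+4)$.
\item For every integer $l\ge2$, there is an $n$-dimensional $\Fc$ whose spaces $\Nc_k$ stabilize at dimension $m=nl$ and for which $\alpha_{m-1}>\alpha_\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take an $n$-dimensional $\Ec\subset\ker\Lc$ and put $\Fc=\Kc^{l-1}\Ec$. The spaces $\Kc^j\Ec$ are mutually orthogonal, and $\Nc_k$ stabilizes at $\bigoplus_{j=0}^{l-1}\Kc^j\Ec$. For $k<l$, the operator $\Lc$ is isometric on $\Nc_{k-1}$, so $A=I$ gives $\theta_k=0$. Since $\Lc^l\Fc=\{0\}$, Lemma~\ref{l:elementary} gives $\alpha_\infty\ge\pi/(2l)$. Letting $A$ act on $\Kc^j\Ec$ as the scalar $\sin^2((j+1)\pi/(2l))$ shows $\theta_l\le\pi/(2l)$. So $\alpha_\infty=\pi/(2l)$ by Theorem~\ref{t:main}(b).

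Let $2\le q\le l$ and $\Sc\supseteq\Fc$. By repeated use of~\eqref{eq:triangle}, each unit vector of $\Kc^{l-1+j}\Ec$ with $|j|<q$ is within angle $|j|\alpha(\Sc)$ of $\Sc$. If $(q-1)\alpha(\Sc)\le\pi/2$, it follows that
\begin{align*}
\dim\Sc=\tr P_{\Sc}\ge n\sum_{|j|<q}\cos^2(j\alpha(\Sc)).
\end{align*}
On this range the right side is continuous and decreasing in $\alpha(\Sc)$, and it equals $nq$ at $\pi/(2q)$. Hence $\alpha_d>\pi/(2q)$ whenever $d<nq$. Taking $q=l$ proves (b). Taking $q=k+1$ and $l=2k+2$ proves (a).
\end{proof}

\section{Closed-Form Floors and Noisy Outputs}\label{sec:closed}

The program can be solved by hand when the observable becomes an eigenfunction of $\Lc$, or vanishes, after one step.

\begin{corollary}\longthmtitle{A Closed Form}\label{c:closed}
Let $\Fc=\Span\{1,f\}$, where $f$ is a unit vector of mean zero with $\Lc^2f=\lambda\Lc f$ for some $\lambda\in\real$. Then
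\begin{align*}
\ic^\star=1-\frac{\|\Lc f\|^2}{1+\|\Lc f-\lambda f\|^2}.
\end{align*}
\end{corollary}
\begin{proof}
Put $a=\|\Lc f\|$, $\kappa=\|\Lc f-\lambda f\|$, and $c=a/\sqrt{1+\kappa^2}$. If $a=0$ or $\kappa=0$, then $\Sc=\Fc$ attains the bound~\eqref{eq:elementary} with $j=1$, and the formula holds. Otherwise, $u=(\Lc f-\lambda f)/\kappa$ is a unit vector in $\ker\Lc$, linearly independent of $f$, and $\Nc_2=\Nc_1=\Span\{1,f,u\}$. By Theorem~\ref{t:main}(b), it suffices to show $\cos\theta_2=c$.

Let $A$ attain $\theta_2$. Taking $g=f$ and $g=u$ in~\eqref{eq:close} gives $\|\Lc f\|_A\ge\cos\theta_2$ and $\|u\|_{I-A}\ge\cos\theta_2$. Since $(I-A)f=0$,
\begin{align*}
a^2=\|\Lc f\|_A^2+\kappa^2\|u\|_{I-A}^2\ge(1+\kappa^2)\cos^2\theta_2 .
\end{align*}
Thus $\cos\theta_2\le c$.

For the converse, let $A$ be the identity on the constants, which split off as a direct summand. For $g=sf+tu$, define $\|g\|_A^2=\|g\|^2-c^2t^2$. With $\gamma=\langle f,u\rangle$, we have $c^2\le a^2=\|\Lc(f-\gamma u)\|^2\le1-\gamma^2$. Consequently,
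\begin{align*}
\|g\|^2-c^2t^2&\ge(s+\gamma t)^2,
\\
\|g\|^2-c^2s^2&\ge(t+\gamma s)^2 .
\end{align*}
The first inequality shows that $A$ is admissible. Moreover, $\|\Lc g\|_A^2=s^2(a^2-c^2\kappa^2)=c^2s^2$. The left side of~\eqref{eq:close} is therefore at least
\begin{align*}
cs(s+\gamma t)+ct(t+\gamma s)=c\|g\|^2,
\end{align*}
which gives $\cos\theta_2\ge c$.
\end{proof}

\begin{example}\longthmtitle{Interval Maps}
In Example~\ref{ex:doubling}, $\lambda=1/2$, $\|\Lc f\|^2=1/4$, and $\|\Lc f-\lambda f\|^2=3/4$. Hence $\ic^\star=6/7$. The three functions found there are optimal among dictionaries of all sizes, and~\eqref{eq:elementary} is not tight.

Next, divide $[0,1]$ into at least two intervals of lengths $p_i$, and let $T$ map each affinely onto $[0,1]$ with orientation $\varepsilon_i=\pm1$. For Lebesgue measure and the same $f$, we have $\Lc f=\lambda f$ with $\lambda=\sum_i\varepsilon_ip_i^2$. The floor is $1-\lambda^2$, and no enlargement of $[1,x]$ lowers the index. The value is $3/4$ for the doubling map and $1$ for the symmetric tent map.
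\end{example}

\begin{remark}\longthmtitle{Delay Dictionaries for Noisy Outputs}
Let $(y_t)_{t\in\mathbb{Z}}$ be a stationary square-integrable process in $\real^n$. Suppose that the law of the history $(y_0,y_{-1},\dots)$ has no atoms and that $y_0$ is not a function of the earlier outputs. On the space of histories, the map $T$ that deletes the latest output preserves this law and satisfies Assumption~\ref{a:main}. EDMD with functions of the history uses the snapshot pairs $(T(x),x)$. By~\eqref{eq:angle}, reversing the pairs does not change the index. Theorem~\ref{t:main} thus determines the least index over all nonlinear delay dictionaries containing the outputs. Here $\Lc g$ is the conditional expectation of the next value of $g$ given the history.

For a centered linear Gaussian system with $q$ states, all forecasts of the output are linear in the state of the Kalman predictor. If $\Fc$ is spanned by the outputs, part (b) then applies with $m\le n+q$. As an instance of Corollary~\ref{c:closed}, let $y_t=v_t+bv_{t-1}$, with $|b|<1$ and independent standard Gaussian $v_t$. Then $\Lc y_0=bv_0$ and $\Lc^2y_0=0$, so $\ic^\star=(1+b^2)/(1+2b^2)$. For $b\ne0$, this exceeds the relative mean square error $1/(1+b^2)$ of the best forecast of the output alone.
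\end{remark}

\section{Conclusions}

For non-invertible maps preserving a nonatomic probability measure, we have determined the infimum of the infinite-data consistency index over all dictionaries containing prescribed observables. Semidefinite programs bound it from below, and dictionaries of controlled size approach their values. When the observables generate a finite-dimensional invariant space of the transfer operator, one program is exact and the dimension of that space is a sufficient dictionary size. We have not shown that the infimum is always attained. Sampling measures that are not invariant, and estimation of the programs from finite data, are also left open.

\setcounter{section}{0}
\renewcommand{\thesection}{Appendix \Alph{section}}
\section{Two Matrix Lemmas}
\renewcommand{\thesection}{\Alph{section}}

The first lemma is the existence theorem of linear-quadratic control. The second is a variant of Krein's extension theorem and of the constrained dilation in~\cite{ChoiLi}.

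\begin{lemma}\longthmtitle{\cite{Kalman}}\label{l:riccati}
Let $(F,G,\Delta)$ be real square matrices with $(F,G)$ controllable and $\Delta\succeq0$. Then $F^TE+EF-EGG^TE+\Delta=0$ has a real symmetric solution $E\succeq0$.
\end{lemma}

\begin{lemma}\label{l:rotation}
Let $V,W$ be real matrices of the same size with orthonormal columns, and suppose $\sym(V^TW)\succeq cI$ with $c\in[0,1]$. Then there is an orthogonal $R$ with $RV=W$ and $\sym R\succeq cI$.
\end{lemma}
\begin{proof}
We have $\|(W+V)g\|^2\ge2(1+c)\|g\|^2$ and $\|(W-V)g\|^2\le2(1-c)\|g\|^2$. So $H_0:(W+V)g\mapsto(W-V)g$ is well defined, with norm at most $\tau=\sqrt{(1-c)/(1+c)}$. It also satisfies $\langle H_0z,z\rangle=0$. Split $H_0$ into blocks $H_{11}$ and $H_{21}$ along its domain and the orthogonal complement. Then $H_{11}$ is skew-symmetric, and the first block row and first block column of
\begin{align*}
H=\begin{bmatrix}H_{11}&-H_{21}^T\\H_{21}&H_{22}\end{bmatrix}
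\end{align*}
both have norm at most $\tau$. Parrott's theorem~\cite{Parrott} states that in this situation $H_{22}$ can be chosen with $\|H\|\le\tau$. Taking the real skew-symmetric part changes only $H_{22}$ and does not increase the norm, so we may assume $H^T=-H$.

The matrix $R=(I+H)(I-H)^{-1}$ is orthogonal. Since $(I-H)(W+V)=2V$ and $(I+H)(W+V)=2W$, we have $RV=W$. Finally, for $x=(I-H)z\ne0$,
\begin{align*}
\frac{\langle Rx,x\rangle}{\|x\|^2}=\frac{\|z\|^2-\|Hz\|^2}{\|z\|^2+\|Hz\|^2}\ge\frac{1-\tau^2}{1+\tau^2}=c .
\end{align*}
\end{proof}

\end{document}
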